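# Fenchel's Duality Theorem with Variable Convexity Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We allow the weight in the definition of near convexity to depend on the pair of points and to range over a set $\Delta\subseteq(0,1)$. Consider proper functions on Banach spaces that have the Baire property and whose domains have a nonmeager intersection. For these, Fenchel's duality theorem holds under the weakened convexity assumption if and only if $\Delta$ is bounded away from $0$ and $1$ and has strong measure zero. For a Borel set $\Delta$ the last condition means that $\Delta$ is countable, and the counterexamples can also be made Lebesgue measurable. Their construction proves the Erdős similarity conjecture for uncountable sets.

**Key Words.** Fenchel duality, nearly convex functions, closely convex functions, Baire category, strong measure zero.

## 1 Introduction and Preliminaries

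For a proper convex function $f$ and a proper concave function $g$ on $\mathbb R^n$, Fenchel's duality theorem (Ref. 1) gives

$$\inf_{x}\,[f(x)-g(x)]=\max_{u}\,\{g^*(u)-f^*(u)\} \tag{1}$$

as soon as the relative interiors of the domains meet. Boţ, Grad and Wanka (Ref. 2) proved (1) when $f$ and $-g$ are only *nearly convex* (Refs. 3–4), provided that their epigraphs also have nonempty relative interiors. Near convexity means that

$$f(\alpha x+(1-\alpha)y)\le \alpha f(x)+(1-\alpha)f(y) \tag{2}$$

holds for one fixed $\alpha\in(0,1)$ and all $x,y\in\operatorname{dom}(f)$. They asked whether less convexity suffices, and showed that convexity of the closure of the epigraph, called *close convexity* (Ref. 5), does not. Their hypotheses make $f$ convex on the relative interior of its domain. The same is true of the classes used in later work (Refs. 6–7).

In this note we study the conditions between near and close convexity that arise when the weight may vary. For $\emptyset\ne\Delta\subseteq(0,1)$, call a proper function $f$ *$\Delta$-convex* if for all $x,y\in\operatorname{dom}(f)$ inequality (2) holds for some $\alpha\in\Delta$ depending on $x$ and $y$. Such a function may be Borel, finite and discontinuous everywhere.

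Our main result, Theorem 3.2, concerns functions with the Baire property whose domains have a nonmeager intersection. It says that (1) holds for all such $\Delta$-convex $f$ and $-g$ exactly when $\operatorname{cl}(\Delta)\subseteq(0,1)$ and $\Delta$ has strong measure zero. No interior point of a domain or an epigraph is needed. We also give a sharp criterion for conditions that demand a whole set of weights on each segment (Theorems 2.1, 2.2 and 3.1).

Variable weights already occur in Ref. 4, and Baire category was applied to midconvex functions by Mehdi (Ref. 8). The link between category and strong measure zero is due to Galvin, Mycielski and Solovay (Ref. 9), whose argument we adapt in Lemma 1.3. Jung and Lai (Ref. 10) used that link to characterize the sets having an affine copy in every dense $G_\delta$ set, and Lemma 3.1 follows the same idea. Lemma 3.2 uses a method of Miller (Ref. 11).

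For the measurable counterexamples we need a null set meeting every affine copy of a given Cantor set. This belongs to the Erdős similarity problem. Translates were treated in Ref. 12, and affine copies under a logarithmic dimension assumption in Ref. 13. The survey Ref. 14 records the case of general Cantor sets as open, and we know of no earlier proof. Ours combines Kolountzakis's scheme of random choice and repair (Ref. 15) with the recursion in Lemma 3.3.

Throughout, $X$ and $Y$ are real Banach spaces. For a set $S$, the function $\delta_S$ is $0$ on $S$ and $+\infty$ elsewhere, while $\chi_S$ is $1$ on $S$ and $0$ elsewhere. We write $\bar f$ for the lower semicontinuous envelope of $f$, $\bar g$ for the upper semicontinuous envelope of $g$, and

$$f^*(u)=\sup_x\{\langle u,x\rangle-f(x)\},\qquad g^*(u)=\inf_x\,[\langle u,x\rangle-g(x)].$$

Then $f^*=(\bar f)^*$ and $g^*=(\bar g)^*$. Properness, the domain and each concavity notion for $g$ refer to the corresponding notion for $-g$. If $f$ is bounded and $g$ is proper, then $f^*(u)=+\infty$ for $u\neq0$, so the right side of (1) equals $\inf f-\sup g$.

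A set is *residual* if its complement is meager. A function has the *Baire property* if the preimage of every open set differs from an open set by a meager one. All Borel functions have it. A function with the Baire property has a continuous restriction to some residual set (Theorem 8.38 in Ref. 16).

A set $\Delta\subseteq\mathbb R$ has *strong measure zero* if, for every sequence of numbers $\varepsilon_k>0$, it can be covered by intervals $I_k$ of length at most $\varepsilon_k$. Countable sets have this property. We write $\limsup I_k$ for the set of points lying in infinitely many $I_k$.

**Definition 1.1.** A *weight family* is a nonempty family $\mathcal W$ of nonempty subsets of an interval $J=[\theta,1-\theta]$, where $0<\theta\le 1/2$.

(i) A proper function $f$ is *$\mathcal W$-convex* if for all $x,y\in\operatorname{dom}(f)$ there is $W\in\mathcal W$ such that (2) holds for every $\alpha\in W$.

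(ii) $\mathcal W$ is *thin* if, for every sequence of numbers $\varepsilon_k>0$, there are intervals $I_k$ of length at most $\varepsilon_k$ such that $\limsup I_k$ meets every $W\in\mathcal W$.

When $\operatorname{cl}(\Delta)\subseteq(0,1)$, $\Delta$-convexity is the case $\mathcal W=\{\{\alpha\}:\alpha\in\Delta\}$. This family is thin if and only if $\Delta$ has strong measure zero. For the "if" part, split the indices into infinitely many infinite sets and cover $\Delta$ along each of them.

**Example 1.1.** (a) The function $\chi_{\mathbb Q}$ is $\{1/3,2/3\}$-convex, because a segment with two rational trisection points has rational endpoints. It is not nearly convex.

(b) If $C\subseteq\mathbb R$ is closed and nowhere dense, then $\chi_C$ is $\Delta$-convex for $\Delta=\mathbb Q\cap[1/3,2/3]$.

(c) The family $\mathcal W_0$ of all nonmeager subsets of $[1/3,2/3]$ is thin. Indeed, if the open intervals $I_k$ are centered at an enumeration of $\mathbb Q$, then $\limsup I_k$ is a dense $G_\delta$ set.

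**Lemma 1.1.** Every $\mathcal W$-convex function is closely convex.

**Proof.** Let $p,q\in\operatorname{cl}(\operatorname{epi}(f))$. By approximation and the compactness of $J$, some $\alpha\in J$ satisfies $\alpha p+(1-\alpha)q\in\operatorname{cl}(\operatorname{epi}(f))$. A closed nonconvex set, however, has two points whose open connecting segment misses the set. $\square$

We use the convex duality theorem in the following form.

**Lemma 1.2.** (see Section 2.8 in Ref. 17) Let $\varphi$ be proper and convex on $X$, let $\psi$ be proper and concave on $Y$, and let $A:X\to Y$ be bounded and linear. If $\psi$ is finite and continuous at a point of $A(\operatorname{dom}(\varphi))$, then

$$\inf_{x\in X}[\varphi(x)-\psi(Ax)]=\max_{u\in Y^*}\{\psi^*(u)-\varphi^*(A^*u)\}.$$

**Lemma 1.3.** Let $\mathcal W$ be thin, $x\in X$, $G\subseteq X$ residual, and $V\subseteq X$ nonempty and open. Then there is $y\in V\cap G$ such that every $W\in\mathcal W$ contains an $\alpha$ with $\alpha x+(1-\alpha)y\in G$.

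**Proof.** Cover $X\setminus G$ by closed nowhere dense sets $F_1\subseteq F_2\subseteq\cdots$. We construct finite families $\mathcal B_k$ of closed balls and numbers $\varepsilon_k>0$. Let $\mathcal B_0$ consist of one ball $B_0\subseteq V$.

Take $B\in\mathcal B_{k-1}$ and $\alpha\in J$. Since $y\mapsto\alpha x+(1-\alpha)y$ is a homeomorphism, some $y\in\operatorname{int}(B)\setminus F_k$ is mapped outside $F_k$. By continuity there are a closed ball $B_\alpha\subseteq B\setminus F_k$ of radius at most $1/k$ and an open interval $O_\alpha\ni\alpha$ such that

$$\beta x+(1-\beta)y\notin F_k\qquad\forall \beta\in O_\alpha,\ y\in B_\alpha .$$

Finitely many $O_\alpha$ cover $J$. Put the corresponding balls into $\mathcal B_k$, and do this for every $B\in\mathcal B_{k-1}$. Let $\varepsilon_k$ be smaller than a common Lebesgue number of these finitely many covers.

Now take intervals $I_k$ as in Definition 1.1(ii). By construction we can choose successively $B_k\in\mathcal B_k$ with $B_k\subseteq B_{k-1}\setminus F_k$ and

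$$\beta x+(1-\beta)y\notin F_k\qquad\forall \beta\in I_k\cap J,\ y\in B_k .$$

The common point $y$ of the balls $B_k$ lies in $V\cap G$. If $\alpha\in W\cap\limsup I_k$, then $\alpha x+(1-\alpha)y$ avoids infinitely many $F_k$, hence all of them. $\square$

The next result takes the place of Theorem 1.1 in Ref. 2.

**Theorem 1.1.** Let $\mathcal W$ be thin, and let $f$ be a proper $\mathcal W$-convex function on $X$ with the Baire property and a nonmeager domain. Then

(a) $f=\bar f$ on a residual subset of $X$;

(b) $\bar f$ is proper and convex, and it is continuous on the nonempty set $\operatorname{int}(\operatorname{dom}(\bar f))$.

**Proof.** Let $G$ be a residual set such that $f|_G$ is continuous as a map into $\overline{\mathbb R}$. Put

$$E_0=\{(y,r)\in\operatorname{epi}(f):y\in G\},\qquad E=\operatorname{cl}(E_0).$$

These sets are nonempty, since $\operatorname{dom}(f)$ is nonmeager. Fix $p=(x,s)\in\operatorname{epi}(f)$. We claim that

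$$\forall q\in E\ \ \exists\alpha\in J:\quad \alpha p+(1-\alpha)q\in E. \tag{3}$$

As $J$ is compact, it suffices to treat $q=(y,r)\in E_0$. For $j\ge1$, choose an open neighborhood $V_j$ of $y$ of diameter at most $1/j$ such that $f\le r+1/j$ on $V_j\cap G$. Let $y_j\in V_j\cap G$ be given by Lemma 1.3. Applying $\mathcal W$-convexity to $x$ and $y_j$, we find $\alpha_j\in J$ with

$$\alpha_j\,(x,s)+(1-\alpha_j)\,(y_j,r+1/j)\in E_0 .$$

A limit point of $(\alpha_j)$ satisfies (3).

Repeated use of (3) gives a sequence in $E$ whose distance to $p$ is multiplied at each step by at most $1-\theta$. Thus $p\in E$, and therefore $E=\operatorname{epi}(\bar f)$. If $y\in G$ and $(y,r)\in E$, the continuity of $f|_G$ gives $f(y)\le r$. This proves (a).

By Lemma 1.1, $\bar f$ is convex. It is lower semicontinuous and finite on $G\cap\operatorname{dom}(f)$, hence proper. Its domain is nonmeager, so one of its closed sublevel sets has an interior point. A proper convex function bounded above on a ball is continuous on the interior of its domain, and (b) follows. $\square$

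**Remark 1.1.** By Example 1.1(a) and (b), the exceptional set in Theorem 1.1(a) can be dense, and it can have positive Lebesgue measure.

## 2 Extension of the Duality Theorem to Variable Weights

**Theorem 2.1.** Let $\mathcal W$ and $\mathcal W'$ be thin weight families. Let $f$ be proper and $\mathcal W$-convex on $X$, let $g$ be proper and $\mathcal W'$-concave on $Y$, and let $A:X\to Y$ be a bounded linear surjection. Assume that

(i) $f$ and $g$ have the Baire property,

(ii) $\operatorname{dom}(f)\cap A^{-1}(\operatorname{dom}(g))$ is nonmeager.

Then

$$\inf_{x\in X}[f(x)-g(Ax)]=\max_{u\in Y^*}\{g^*(u)-f^*(A^*u)\}.$$

**Proof.** The map $A$ is open, so preimages of meager sets are meager. Hence both domains are nonmeager, and Theorem 1.1 applies to $f$ and $-g$. In particular,

$$Z=\{x\in X: f(x)=\bar f(x),\ g(Ax)=\bar g(Ax)\}$$

is residual. A convex set with interior points has a nowhere dense boundary. By (ii), the open set

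$$U=\operatorname{int}(\operatorname{dom}(\bar f))\cap A^{-1}(\operatorname{int}(\operatorname{dom}(\bar g)))$$

therefore contains a point $x_0$.

The convex function $h=\bar f-\bar g\circ A$ is finite and continuous on $U$. If $h(x)<+\infty$ and $0<t\le1$, then $(1-t)x+tx_0$ lies in $U$, and the value of $h$ there is at most $(1-t)h(x)+th(x_0)$. As $Z$ is dense, we obtain

$$\inf_X h=\inf_U h=\inf_{U\cap Z}h\ \ge\ \inf_X\,[f-g\circ A]\ \ge\ \inf_X h .$$

Lemma 1.2, applied to $\bar f$ and $\bar g$, finishes the proof. $\square$

**Remark 2.1.** Suppose that $f$ and $g$ satisfy the hypotheses of Theorem 2.1 in Ref. 2 and that their domains have the same affine hull $L$. By Theorem 1.1 in Ref. 2, their restrictions to $L$ are continuous off a nowhere dense subset of $L$. Our theorem, applied in $L$, thus contains this case of their result.

For different affine hulls, near convexity cannot be weakened within Definition 1.1.

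**Example 2.1.** If the members of $\mathcal W$ have a common point, every $\mathcal W$-convex function is nearly convex. Suppose they have none. Let $L$ be a line in $\mathbb R^2$, $f=\chi_L$ and $g=-\delta_L$. A segment not contained in $L$ meets $L$ for at most one weight, and some $W\in\mathcal W$ avoids that weight. So $f$ is $\mathcal W$-convex, while $g$ is concave. All relative interior assumptions of Ref. 2 hold, but the two sides of (1) are $1$ and $0$.

The Baire property cannot be omitted either, even for two weights.

**Example 2.2.** Let $c=\sqrt2-1$ and $\Delta=\{1/2-c,\,1/2+c\}$. Compose a nonzero $\mathbb Q(\sqrt2)$-linear map $\mathbb R\to\mathbb Q(\sqrt2)$ with the conjugation $\sqrt2\mapsto-\sqrt2$, and call the result $F$. At the points $(x+y)/2\pm c(x-y)$ it takes the values

$$\tfrac12(F(x)+F(y))\mp(\sqrt2+1)(F(x)-F(y)),$$

and $F(x)$ and $F(y)$ lie between these. Hence, for $S=\{F\ge0\}$, both $\chi_S$ and $1-\chi_S$ are $\Delta$-convex. For $f=1-\chi_S$ and $g=-\chi_S$, the two sides of (1) are $1$ and $0$.

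The gap in Example 2.1 disappears after a generic translation. This is a general fact, and it requires only close convexity of the other function.

**Theorem 2.2.** Let $X$ be separable, $A:X\to Y$ bounded and linear, and $f$ proper and closely convex on $X$. Let $\mathcal W$ be thin, and let $g$ be a proper $\mathcal W$-concave function on $Y$ with the Baire property and a nonmeager domain. Then there is a meager set $N\subseteq Y$ such that

$$\inf_{x\in X}[f(x)-g(Ax+y)]=\max_{u\in Y^*}\{g^*(u)-f^*(A^*u)-\langle u,y\rangle\} \tag{4}$$

for every $y\notin N$ at which the left side is less than $+\infty$.

**Proof.** Denote the left side by $v(y)$. The Young–Fenchel inequality gives "$\ge$" in (4), with a supremum on the right.

Put $O=\operatorname{int}(\operatorname{dom}(\bar g))$ and $\Omega=O-A(\operatorname{dom}(f))$. Let $((x_i,r_i))$ be a dense sequence in $\operatorname{epi}(f)$. Let $N$ consist of the boundary of the open set $\Omega$ and of all $y$ such that $g(Ax_i+y)\ne\bar g(Ax_i+y)$ for some $i$. By Theorem 1.1, $N$ is meager.

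Take $y\notin N$ with $v(y)<+\infty$. Since $\operatorname{dom}(g)\subseteq\operatorname{cl}(O)$, we have $y\in\operatorname{cl}(\Omega)$, hence $y\in\Omega$. So there is $x_0\in\operatorname{dom}(f)$ with $Ax_0+y\in O$. Moreover, $v(y)\le r_i-\bar g(Ax_i+y)$ for all $i$. Density and the continuity of $\bar g$ on $O$ yield

$$v(y)\le \bar f(x)-\bar g(Ax+y)\qquad\text{whenever } Ax+y\in O. \tag{5}$$

If $\bar f(x_0)=-\infty$, both sides of (4) are $-\infty$. Otherwise $\bar f$ is proper, and (5) extends to all $x$ by moving along the segment towards $x_0$, as in the previous proof. Now apply Lemma 1.2 to $\bar f$ and $\bar g(\cdot+y)$. $\square$

## 3 Necessity of the Condition on the Weights

An *affine copy* of $\Delta\subseteq\mathbb R$ is a set $x+d\Delta$ with $d\ne0$, and $(x,d)$ is its *parameter*.

**Lemma 3.1.** For every sequence of numbers $\varepsilon_k>0$ there is a dense $G_\delta$ set $G\subseteq\mathbb R$ with the following property. For each parameter $(x,d)$, there are intervals $I_k$ of length at most $\varepsilon_k$ such that

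$$\{\alpha: x+d\alpha\in G\}=\limsup I_k .$$

**Proof.** Let $L_k$ be the open interval of length $\varepsilon_k/k$ centered at the $k$-th rational number, and put $G=\limsup L_k$. Take $I_k=(L_k-x)/d$ for $k\ge1/|d|$. The finitely many other intervals do not affect the upper limit. $\square$

This shows that thinness is necessary in each of the preceding theorems.

**Theorem 3.1.** If a weight family $\mathcal W$ is not thin, then the conclusions of Theorems 1.1, 2.1 and 2.2 fail for $\mathcal W$, already for Borel functions on $\mathbb R$ and $A$ the identity. In Theorem 2.1 the second family can be the thin family $\mathcal W_0$.

**Proof.** Apply Lemma 3.1 to a sequence $(\varepsilon_k)$ for which Definition 1.1(ii) fails. For $x\neq y$ there is then $W\in\mathcal W$ with $\alpha x+(1-\alpha)y\notin G$ for all $\alpha\in W$. So $\chi_G$ is $\mathcal W$-convex. Its lower semicontinuous envelope is $0$, although $\chi_G=1$ on a residual set.

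For Theorem 2.1 take $f=\chi_G$ and $g=\chi_G-1$. The function $g$ is $\mathcal W_0$-concave, and the two sides of (1) are $1$ and $0$. For Theorem 2.2 take $f=\delta_{\{0\}}$ and $g=-\chi_G$. The two sides of (4) are $\chi_G(y)$ and $0$. $\square$

To make both functions use the same set of weights, we have to split a meager set.

**Lemma 3.2.** Let $\Delta\subseteq\mathbb R$ have infinite cardinality $\kappa$, and let $M\subseteq\mathbb R$ meet every affine copy of $\Delta$ in $\kappa$ points. Then there is $S\subseteq M$ such that every affine copy of $\Delta$ meets both $S$ and $\mathbb R\setminus S$.

**Proof.** The field $K=\mathbb Q(\Delta)$ has cardinality $\kappa$. We prove the following claim by induction on the cardinality $\lambda$ of a $K$-linear subspace $V$ of $\mathbb R$.

*Suppose that sets $E_{x,d}\subseteq x+d\Delta$ of cardinality $\kappa$ are given for some parameters $(x,d)\in V^2$. Then their union can be colored with two colors so that each $E_{x,d}$ receives both.*

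The lemma follows by taking $V=\mathbb R$ and $E_{x,d}=M\cap(x+d\Delta)$.

If $\lambda\le\kappa$, list the sets in order type at most $\kappa$. From each in turn pick two unused points and color them differently. Color the remaining points arbitrarily.

If $\lambda>\kappa$, list a basis of $V$ in order type $\lambda$, and let $V_\xi$ be the span of the vectors with index less than $\xi$. Each $V_\xi$ with $\xi<\lambda$ has cardinality less than $\lambda$. Every parameter $(x,d)\in V^2$ lies in $V_{\xi+1}^2\setminus V_\xi^2$ for exactly one $\xi$, and then $E_{x,d}\subseteq V_{\xi+1}$. At most one point of $E_{x,d}$ lies in $V_\xi$, since two such points would give $d\in V_\xi$ and $x\in V_\xi$.

For each $\xi$, apply the induction hypothesis in $V_{\xi+1}$ to the corresponding sets $E_{x,d}\setminus V_\xi$. The resulting colorings are defined within the disjoint sets $V_{\xi+1}\setminus V_\xi$, so they can be combined and extended arbitrarily. $\square$

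**Theorem 3.2.** For $\emptyset\neq\Delta\subseteq(0,1)$ the following statements are equivalent.

(a) $\operatorname{cl}(\Delta)\subseteq(0,1)$ and $\Delta$ has strong measure zero.

(b) On every Banach space, (1) holds for all proper $\Delta$-convex $f$ and proper $\Delta$-concave $g$ with the Baire property such that $\operatorname{dom}(f)\cap\operatorname{dom}(g)$ is nonmeager.

(c) On $\mathbb R$, (1) holds for all proper $\Delta$-convex $f$ and proper $\Delta$-concave $g$ with the Baire property that are bounded on a common open interval.

**Proof.** Theorem 2.1 shows that (a) implies (b), and (b) clearly implies (c). Suppose that (a) fails.

If $\operatorname{cl}(\Delta)$ contains $0$ or $1$, then $\delta_U$ is $\Delta$-convex for every nonempty open set $U$. Take $U=(-2,-1)\cup(1,2)$, $f=\delta_U$ and $g(x)=-|x|$. The two sides of (1) are $1$ and $0$.

Otherwise $\Delta$ does not have strong measure zero. Among its subsets without strong measure zero, choose one, $\Delta'$, of least cardinality $\kappa$. Take $(\varepsilon_k)$ such that $\Delta'$ cannot be covered by intervals of lengths at most $\varepsilon_k$. Let $G$ be given by Lemma 3.1 for the sequence $(\varepsilon_{2k})$, and put $M=\mathbb R\setminus G$.

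For every parameter $(x,d)$, the set $\{\alpha\in\Delta':x+d\alpha\in G\}$ is covered by intervals of lengths at most $\varepsilon_{2k}$. The rest of $\Delta'$ therefore cannot be covered by intervals of lengths at most $\varepsilon_{2k-1}$. By minimality it has cardinality $\kappa$. So Lemma 3.2 applies to $\Delta'$ and $M$, and gives a meager set $S$. Put

$$f=1-\chi_S,\qquad g=-\chi_S . \tag{6}$$

Both functions have the Baire property. Each of $f$ and $-g$ is nonnegative and vanishes somewhere on every affine copy of $\Delta$, hence is $\Delta$-convex. Finally $f-g\equiv1$, while the dual value is $\inf f-\sup g=0$. $\square$

**Remark 3.1.** The functions in (c) satisfy all relative interior assumptions of Ref. 2, so adding those assumptions does not enlarge the class of admissible sets $\Delta$.

**Remark 3.2.** An uncountable $\Delta$ satisfying (b) exists if and only if there is an uncountable set of strong measure zero. Such sets exist under the continuum hypothesis (Ref. 18) and do not exist in Laver's model (Ref. 19). Whether (b) can hold with uncountably many weights is therefore independent of ZFC, provided ZFC is consistent.

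We now show that, for Borel sets $\Delta$, requiring Lebesgue measurability as well does not change the answer. Below, $|E|$ is the Lebesgue measure of a set $E$. For a $\rho$-periodic set, put $\operatorname{dens}(E)=|E\cap[0,\rho]|/\rho$. A *Cantor set* is a nonempty compact, totally disconnected subset of $\mathbb R$ without isolated points.

If $B$ is measurable and $\rho$-periodic, then

$$\operatorname{dens}(B\cap E)-\operatorname{dens}(B)\operatorname{dens}(E)\to0\qquad(m\to\infty), \tag{7}$$

uniformly over all measurable $(\rho/m)$-periodic sets $E$. Indeed, the difference vanishes if $B$ is a union of cells $[i\rho/m,(i+1)\rho/m)$, and such unions approximate $B$ in measure on a period.

**Lemma 3.3.** Let $0<\eta\le1/6$. For every Cantor set $P$ and every $\rho>0$, there is an open $\rho$-periodic set of density at most $6\eta$ that meets $x+dP$ for all $x\in\mathbb R$ and $d\in[1,1+\eta]$.

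**Proof.** Call $\sigma\in[0,1]$ *admissible* if the assertion holds for all $P$ and $\rho$ with $\sigma$ in place of $6\eta$. The number $1$ is admissible. Let $s$ be the infimum of the admissible numbers.

Fix an admissible $\sigma$, a Cantor set $P$ and $\rho>0$. Choose $a<b$ in $P$ with $r=b-a$ so small that some $\tau=\rho/m$, $m\in\mathbb N$, lies in $[(2+\eta)r,(2+2\eta)r]$. Put

$$H=\mathbb R\setminus\big([\eta r,(1-\eta)r]+\tau\mathbb Z\big).$$

This set is open and $\rho$-periodic, and

$$\operatorname{dens}(H)\le1-\frac{1-2\eta}{2+2\eta}\le p:=\frac{1+3\eta}{2}.$$

Two points of $(0,r)+\tau\mathbb Z$ are at distance less than $r$ or more than $(1+\eta)r$. So, for $x\in\mathbb R$ and $d\in[1,1+\eta]$, one of $x+da$ and $x+db$ lies outside that set. The open $\eta r$-neighborhood of this point lies in $H$. Choose Cantor sets $P_a,P_b\subseteq P$ within distance $\eta r/2$ of $a$ and $b$, respectively. Then

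$$x+dP_a\subseteq H\quad\text{or}\quad x+dP_b\subseteq H. \tag{8}$$

Use the admissibility of $\sigma$ to obtain a set $E_a$ for $P_a$ with period $\rho/m_a$, and a set $E_b$ for $P_b$ with period $\rho/m_b$. By (8), the open $\rho$-periodic set

$$E=H\cap(E_a\cup E_b)$$

meets all the required copies of $P$. Given $\varepsilon>0$, take first the integer $m_a$ and then the integer $m_b$ large. Two applications of (7) give

$$\operatorname{dens}\big(H\setminus(E_a\cup E_b)\big)\ge\operatorname{dens}(H)(1-\sigma)^2-\varepsilon .$$

Hence $\operatorname{dens}(E)\le p(2\sigma-\sigma^2)+\varepsilon$.

This bound does not depend on $P$ or $\rho$, so $s\le p(2s-s^2)$. Thus either $s=0$ or $s\le2-1/p=6\eta/(1+3\eta)$. In both cases $s<6\eta$. $\square$

Because the bound is linear in $\eta$, a square of parameters can be handled at a cost proportional to its area.

**Lemma 3.4.** For every Cantor set $P$ there are open sets of arbitrarily small measure that meet every affine copy of $P$.

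**Proof.** We may assume $P\subseteq[0,1]$. It suffices to treat the parameters in $\Pi=[0,1]\times[1,2]$. Indeed, there are countably many affine bijections of $\mathbb R$ that carry these copies onto all the others, and we can take a union of sets with rapidly decreasing measures.

Fix $0<\varepsilon<1$ and $k$ with $(1-\varepsilon)^k\le\varepsilon$. Choose $k$ points of $P$, and divide $[0,3]$ into finitely many intervals shorter than all distances between these points. Select each interval independently with probability $\varepsilon$, and let $U$ be the union of the interiors of the selected ones. The set

$$B=\{(x,d)\in\Pi:(x+dP)\cap U=\emptyset\}$$

is compact. For almost every $(x,d)\in\Pi$, the images of the $k$ points lie in the interiors of distinct intervals. So the expected area of $B$ is at most $\varepsilon$, while the expected measure of $U$ is $3\varepsilon$. Fix an outcome with $|U|+|B|\le4\varepsilon$.

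For a sufficiently small $\eta=1/m\le1/6$, the squares of side $\eta$ in the grid on $\Pi$ that meet $B$ have total area at most $5\varepsilon$. Choose a Cantor set $P'\subseteq P$ of diameter at most $\eta$.

Consider one such square $[x_0,x_0+\eta]\times[d_0,d_0+\eta]$. All copies of $P'$ with parameter in it lie in one open interval $L$ of length $5\eta$, and their parameters satisfy $d/d_0\in[1,1+\eta]$. Apply Lemma 3.3 to $d_0P'$ with $\rho=5\eta$, and intersect the resulting set with $L$. We get an open set of measure at most $30\eta^2$ that meets all these copies.

Adding these sets to $U$ gives an open set of measure at most $154\varepsilon$ that meets $x+dP$ for every $(x,d)\in\Pi$. $\square$

**Remark 3.3.** The closure of an uncountable set $D\subseteq\mathbb R$ contains a Cantor set. An open set that meets a copy of $\operatorname{cl}(D)$ also meets the corresponding copy of $D$. By Lemma 3.4, there are closed subsets of $[0,1]$ of measure arbitrarily close to $1$ containing no affine copy of $D$. This is the Erdős similarity conjecture for uncountable sets. The argument does not cover convergent sequences.

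**Lemma 3.5.** For every Cantor set $P$ there is a $\sigma$-compact null set $M$ that meets every affine copy of $P$ in continuum many points.

**Proof.** It suffices to find a compact null set for each compact set $\Pi$ of parameters. We construct finite partitions $\mathcal Q_1=\{P\},\mathcal Q_2,\dots$ of $P$ into Cantor sets, and compact sets $K_j$ with $|K_j|<1/j$, with the following property. For all $(x,d)\in\Pi$ and $Q\in\mathcal Q_j$, two members $Q'\subseteq Q$ of $\mathcal Q_{j+1}$ satisfy $x+dQ'\subseteq K_j$.

Given $\mathcal Q_j$, Lemma 3.4 yields an open set $U$ with $|U|<1/j$ that meets all affine copies of all its members. The open sets

$$U_t=\{z:|z|<t,\ \operatorname{dist}(z,\mathbb R\setminus U)>2/t\},\qquad t\in\mathbb N,$$

increase to $U$. By compactness of $\Pi$, some $U_t$ meets $x+dQ$ for all $(x,d)\in\Pi$ and $Q\in\mathcal Q_j$. Let $K_j$ be the closed $1/t$-neighborhood of this $U_t$. Refine $\mathcal Q_j$ into Cantor sets whose copies with parameter in $\Pi$ have diameter less than $1/t$, and then split each of them into two Cantor sets. This gives $\mathcal Q_{j+1}$.

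For each $(x,d)\in\Pi$ we obtain a binary tree of nested compact subsets of $P$. Its branches give distinct points of $x+dP$ in the compact null set $\bigcap_jK_j$. $\square$

**Theorem 3.3.** Let $\emptyset\ne\Delta\subseteq(0,1)$ be a Borel set. Then the statements of Theorem 3.2 hold if and only if $\Delta$ is countable and $\operatorname{cl}(\Delta)\subseteq(0,1)$. This remains true if (c) is restricted to functions that are also Lebesgue measurable.

**Proof.** Countable sets have strong measure zero, which gives sufficiency. If $\operatorname{cl}(\Delta)$ contains $0$ or $1$, the counterexample in the proof of Theorem 3.2 is Borel.

If $\Delta$ is uncountable, it contains a Cantor set $P$ (Theorem 13.6 in Ref. 16). Apply Lemma 3.2 to $P$ and the set $M$ of Lemma 3.5. Compact null sets are nowhere dense, so the resulting $S\subseteq M$ is both null and meager. The functions (6) are then Lebesgue measurable and have the Baire property, and they violate (1). $\square$

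**Remark 3.4.** The set $S$ in (6) is obtained with the axiom of choice. For uncountable Borel $\Delta$, the set $M$ itself gives a Borel counterexample to (4): with $f=\delta_{\{0\}}$ and the $\Delta$-concave function $g=\chi_M-1$, there is a gap at every $y$ outside a set that is both null and meager. We do not know whether, for every such $\Delta$, statement (c) of Theorem 3.2 also fails for a pair of Borel functions.
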